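\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}

\title{Market-implied time to transition under infill sampling:\\ a short proof and a correction of the switching limit theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof that the switching contrast of Mercuri, Perchiazzo, Rroji and Stefani converges uniformly under fixed-horizon infill sampling. Their theorem does not specify which regime path generates the data, and the answer affects the limit. If each candidate path is evaluated on the trajectory it generates, as their proof implicitly assumes, we obtain exactly their limit. If all candidates are evaluated on one observed trajectory, as in the likelihood, their statement is false, and we obtain the correct limit, which is random. One argument covers both cases. A reflected random walk controls the noise for all paths and all parameters at once, and a single explicit path gives the lower bound. The proof uses fewer hypotheses than the original and yields the rate $O_p(1/\log n)$. We also derive the resulting consistency statement for the regimes that are visited.
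\end{abstract}

\section{Introduction}

European climate legislation attaches dates to its emission targets, but investors need not believe those dates. \citet{MPRS}, hereafter MPRS, propose to recover the perceived date from the gap between the greenia of German twin bonds at two maturities. In their \emph{Regulatory Deadline-Constrained Model} (RDCM), this gap is a linear diffusion pinned to zero at a deadline. In the switching version (SRDCM), a hidden Markov chain chooses among competing deadlines.

Their main result, Theorem~1, asserts that the rescaled SRDCM log-likelihood $M_n$ converges uniformly in probability to a deterministic function $M_\infty$ when a fixed window is sampled ever more finely. Their proof, the only one we know, rests on their Proposition~3 and Lemmas~3--11. It develops a one-regime theory, separates stable cells from switch cells, extends the estimates to cylinder sets of paths, and finishes with a net in the parameter space.

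We replace this by three elementary lemmas. In doing so we must separate two readings of the statement. The limit $M_\infty$ is right when each candidate regime path is evaluated on data generated by that same path. It is \emph{wrong} for the likelihood of one observed trajectory, where the limit depends on the realized regime path. Theorem~\ref{thm:main} proves the MPRS formula under the first reading and the corrected formula under the second. Proposition~\ref{prop:false} shows that the correction cannot be avoided.

Random limit contrasts are familiar in fixed-horizon volatility estimation \citep{GCJ}, and distinct regime volatilities are known to be revealed by quadratic variation \citep[Proposition~2.1]{KLS}. For switching diffusions over a growing horizon, see \citet{CM} and \citet{Cheng}; for hidden chains with rare transitions, see \citet{PQ}. The sum over regime paths can also be viewed as a random-field Ising partition function with coupling of order $\log n$. The homogeneous strong-coupling problem, in which reflected walks also appear, is studied by \citet{Collin} and \citet{CGH}.

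The ingredients of our argument are known. Lemma~\ref{lem:walk} uses the two-sided reflection, or play operator \citep{GL}, and a summation by parts as in \citet[proof of Lemma~1]{Loch}. Its moment bound comes from squaring the recursion, a queueing device of \citet{Kingman}; see \citet{AP} for two barriers. The use of an exponential moment of the number of switches is taken from MPRS. Our contribution is to combine these into an estimate that holds for all paths and parameters simultaneously. No result of the cited works is assumed in the proofs.

Section~\ref{sec:model} recalls the models. Section~\ref{sec:infill} states the limit theorem and its consequences for identification, and Section~\ref{sec:concl} closes the paper. Appendix~\ref{app} contains the proofs.

\section{Models for the perceived time to transition}\label{sec:model}

We fix a window $[t_0,l]$ of length $L$, deadlines $l<T_1<T_2$, an initial value $X_{t_0}$, and the grid
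\[
t_i=t_0+i\Delta_n,\qquad i=0,\dots,n,\qquad \Delta_n=L/n.
\]
The diffusion parameter is $\theta=(\theta_1,\theta_2)\in\Theta=\Theta_1\times\Theta_2$, with true value $\theta_0$. As in MPRS, the drift parameters and switching rates are fixed. We shorten their $\phi_j(T_j-t,b_j)$ and $g_j(T_j-t,\theta_j)$ to $\phi_j(t)$ and $g_j(t,\theta)$, and write $\gamma_j(t):=g_j(t,\theta_0)$ for the true volatilities.

\begin{assumption}\label{ass}
For $j=1,2$:
\begin{enumerate}
\item[(i)] $\Theta$ is compact, $a_j>0$, and $\phi_j$ is continuous on $[t_0,T_j]$;
\item[(ii)] $g_j$ is continuous on $[t_0,T_j]\times\Theta$; on $[t_0,l]\times\Theta$ it is positive, and Lipschitz in $t$ uniformly in $\theta$;
\item[(iii)] $S$ is a continuous-time Markov chain on $\{1,2\}$, independent of the Brownian motion $W$, with any initial law and with rates $0<\underline q\le q_{12},q_{21}\le\bar q$.
\end{enumerate}
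\end{assumption}

In the MPRS model these conditions follow from parts (1) and (2) of their Assumption~6. We do not need part (3), which asks that $M_\infty$ have a unique maximizer. Nor do we need Lipschitz dependence on $\theta$, or $\theta_0$ to be an interior point.

\subsection{A single regulatory deadline}

Fix a regime and omit its index. The equation $dX_t=a(\phi(t)-X_t)\,dt+g(t,\theta)\,dW_t$, started from $x$ at time $u$, has Gaussian marginals with mean and variance
\[
m_{t|u}(x)=e^{-a(t-u)}x+a\int_u^t e^{-a(t-z)}\phi(z)\,dz,\qquad
v_{t|u}=\int_u^t e^{-2a(t-z)}g^2(z,\theta)\,dz.
\]
The RDCM is this process conditioned on $X_T=0$. Its transitions are Gaussian with mean and variance
\begin{equation}\label{eq:bridge}
k_{t|u}(x)=m_{t|u}(x)-\frac{e^{-a(T-t)}v_{t|u}}{v_{T|u}}\,m_{T|u}(x),\qquad
\sigma^2_{t|u}=v_{t|u}-\frac{e^{-2a(T-t)}v_{t|u}^2}{v_{T|u}}.
\end{equation}
By continuity and compactness, the denominators satisfy
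\begin{equation}\label{eq:gap}
v_{T|u}\ge\min_{\theta\in\Theta}v_{T|l}>0,\qquad t_0\le u\le l.
\end{equation}
At $\theta_0$ the conditioned process has volatility $\gamma(t)$ and drift
\[
\mu(t,x)=a(\phi(t)-x)-\gamma^2(t)e^{-a(T-t)}m_{T|t}(x)/v_{T|t}.
\]
We use only that $\mu$ is affine in $x$ with coefficients bounded on $[t_0,l]$. The results therefore also cover data generated with the unconditioned drift, as in Lemma~4 of MPRS.

The specification fitted by MPRS, with $\tau_j<T_j$ given and $\theta_j=(\theta_j^-,\theta_j^+)\in(0,\infty)^2$, is
\begin{equation}\label{eq:power}
g_j(t,\theta)=\theta_j^-\min\Big\{1,\Big(\frac{T_j-t}{T_j-\tau_j}\Big)^{\theta_j^+}\Big\},\qquad t\le T_j.
\end{equation}

\subsection{Switching between deadlines}

Let $S_f$ be the set of c\`adl\`ag paths $s:[t_0,l]\to\{1,2\}$, let $N(s)<\infty$ count the switches of $s$, and let $\Pi_Q$ be the law of $S$. The discretized path $s^{\Delta_n}$ equals $s(t_{i-1})$ on $[t_{i-1},t_i)$ and has no switch at $l$. For $r\in S_f$, let $X^r$ solve
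\begin{equation}\label{eq:sde}
dX^r_t=\mu_{r(t)}(t,X^r_t)\,dt+\gamma^r(t)\,dW_t,\qquad \gamma^r(t):=\gamma_{r(t)}(t),\qquad X^r_{t_0}=X_{t_0}.
\end{equation}
The observed process is $X=X^\rho$. Here $\rho=S^{\Delta_n}$ in the lattice SRDCM and $\rho=S$ in its continuous-time embedding. We allow both.

\section{$n$-Infill asymptotics of the switching contrast}\label{sec:infill}

We first define the contrasts and state the limit theorem. We then compare the two limits and describe what the likelihood identifies.

\subsection{SRDCM: the uniform limit}

For a candidate path $s$ and a trajectory $x$ with grid values $x_i=x_{t_i}$, the rescaled bridge log-likelihood is
\begin{equation}\label{eq:pathwise}
M_n(\theta\mid s;x):=-\frac1{2n}\sum_{i=1}^n\left\{\log\frac{\sigma^2_{t_i|t_{i-1}}}{\Delta_n}
+\frac{\big(x_i-k_{t_i|t_{i-1}}(x_{i-1})\big)^2}{\sigma^2_{t_i|t_{i-1}}}\right\},
\end{equation}
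where the $i$th term uses the moments \eqref{eq:bridge} of regime $s(t_{i-1})$ at $\theta$. This is the path-wise contrast of MPRS, who write each bridge density in factorized form by Bayes' rule.

\begin{definition}
The \emph{observed} contrast $M_n$ and the \emph{matched} contrast $\widetilde M_n$ are
\[
M_n(\theta):=\frac1n\log\int e^{nM_n(\theta\mid s;X)}\,\Pi_Q(ds),\qquad
\widetilde M_n(\theta):=\frac1n\log\int e^{nM_n(\theta\mid s;X^{s^{\Delta_n}})}\,\Pi_Q(ds).
\]
\end{definition}

The first is the rescaled log-likelihood of the data. In the second, each path is evaluated on its own SRDCM trajectory, all driven by the same $W$.

To describe the limits, we keep the candidate regime $j$ distinct from the generating regime $k$:
\[
\Psi_{j,k}(t,\theta):=\log g_j^2(t,\theta)+\frac{\gamma_k^2(t)}{g_j^2(t,\theta)},\qquad
M_\infty(\theta\mid s,r):=-\frac1{2L}\int_{t_0}^l\Psi_{s(t),r(t)}(t,\theta)\,dt.
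\]
Set
\begin{align}
M_\infty^S(\theta)&:=\sup_{s\in S_f}M_\infty(\theta\mid s,S)=-\frac1{2L}\int_{t_0}^l\min_j\Psi_{j,S_t}(t,\theta)\,dt,\label{eq:limS}\\
M_\infty(\theta)&:=\sup_{s\in S_f}M_\infty(\theta\mid s,s)=-\frac1{2L}\int_{t_0}^l\min_j\Psi_{j,j}(t,\theta)\,dt.\label{eq:lim}
\end{align}
The integral expressions are justified in Lemma~\ref{lem:laplace}. The function $\Psi_{j,j}$ is the $\Psi_j$ of MPRS, so \eqref{eq:lim} is precisely the limit in their Theorem~1.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold. As $n\to\infty$,
\begin{enumerate}
\item[(i)] $\displaystyle\sup_{\theta\in\Theta}|M_n(\theta)-M^S_\infty(\theta)|=O_p(1/\log n)$;
\item[(ii)] $\displaystyle\sup_{\theta\in\Theta}|\widetilde M_n(\theta)-M_\infty(\theta)|=O_p(1/\log n)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Given in Appendix~\ref{app:main}.
\end{proof}

\begin{remark}
The proof applies to any finite number $m$ of regimes with all switching rates in $[\underline q,\bar q]$. In the proof of Lemma~\ref{lem:laplace}, the initial probability $1/2$ becomes $1/m$ and $\bar q$ becomes $(m-1)\bar q$.
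\end{remark}

\subsection{SRDCM: identification of the visited diffusion blocks}

Read as a statement about the likelihood, Theorem~1 of MPRS says that
\begin{equation}\label{eq:printed}
\sup_{\theta\in\Theta}|M_n(\theta)-M_\infty(\theta)|\overset{\Prob}{\longrightarrow}0.
\end{equation}

\begin{proposition}\label{prop:false}
Under Assumption~\ref{ass}, \eqref{eq:printed} holds if and only if $\gamma_1=\gamma_2$ on $[t_0,l]$. There is a model of the form \eqref{eq:power} that satisfies all of Assumption~6 of MPRS and for which \eqref{eq:printed} fails.
\end{proposition}
\begin{proof}
Given in Appendix~\ref{app:ident}.
\end{proof}

\begin{remark}
The discrepancy enters at Lemma~7(iv) of MPRS. There the one-regime limit is applied wherever the \emph{candidate} path is constant, which presupposes that this regime also generated the data. Their computation thus concerns $\widetilde M_n$. Even then, the passage in their Lemma~8 from one path to all paths needs an argument, which Lemma~\ref{lem:walk} below supplies in a form sufficient for the theorem.
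\end{remark}

The corrected limit still identifies the parameters that the sample reveals. Define
\[
\Theta^S:=\big\{\theta\in\Theta:\ \gamma_{S_t}(t)\in\{g_1(t,\theta),g_2(t,\theta)\}\text{ for almost every }t\in[t_0,l]\big\}.
\]
We say that $Y_n\to0$ in probability \emph{on an event} $E$ if $Y_n\mathbf 1_E\to0$ in probability.

\begin{corollary}\label{cor}
Let Assumption~\ref{ass} hold and let $\hat\theta_n$ be a measurable maximizer of $M_n$. Then $\operatorname{dist}(\hat\theta_n,\Theta^S)\to0$ in probability. Under \eqref{eq:power}, moreover:
\begin{enumerate}
\item[(i)] $\hat\theta_{n,j}-\theta_{0,j}\to0$ in probability on the event that $S$ spends positive time in regime $j$ after $\tau_j$, within the window;
\item[(ii)] $\min_k|\hat\theta^-_{n,k}-\theta^-_{0,j}|\to0$ in probability on the event that $S$ spends positive time in regime $j$ before $\tau_j$, within the window.
\end{enumerate}
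\end{corollary}
\begin{proof}
Given in Appendix~\ref{app:ident}.
\end{proof}

For observed data this replaces Corollaries~3 and~4 of MPRS. Some condition on visits is necessary: on the event $S\equiv1$, the data do not involve $\theta_{0,2}$. The minimum over labels in (ii) reflects the fact that the formula for $M^S_\infty$ is symmetric in $\theta_1^-,\theta_2^-$ when $l\le\min(\tau_1,\tau_2)$.

\section{Conclusion}\label{sec:concl}

The uniform limit of the switching contrast follows from one trade-off. At a cost of order $K$ per switch, the accumulated noise along all paths is at most of order $n/K$. The number of switches has Poisson tails, so $K$ can grow like $\log n$.

This gives the MPRS limit for the matched contrast and a random limit for the likelihood. In their parametric model, the whole diffusion block attached to a deadline is consistently estimated once that deadline has been the active one during part of its decay phase.

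\appendix

\section{Proofs for Section~\ref{sec:infill}}\label{app}

We write $\Delta=\Delta_n$, and $\|\cdot\|$ for the supremum norm on $[t_0,l]$. Constants $C$, and those implicit in $O(\cdot)$, are deterministic and depend only on the model. In particular they do not depend on $n$, $\theta$, the paths, or the number $K$ below. We take $n$ larger than a deterministic threshold.

\subsection{Uniform convergence proofs}\label{app:main}

The first lemma bounds all weighted sums of the noise through one random variable.

\begin{lemma}\label{lem:walk}
Let $\xi_1,\dots,\xi_n$ be independent and centered, with $\E\xi_i^2\le2$, and let $K>0$. There is a random variable $R\ge0$ with $\E R\le n/K$ such that, simultaneously for all real $w_1,\dots,w_n$ and with $w_{n+1}:=0$,
\[
\Big|\sum_{i=1}^n w_i\xi_i\Big|\le R\max_i|w_i|+K\sum_{i=1}^n|w_i-w_{i+1}|.
\]
\end{lemma}

\begin{proof}
Put $\zeta_0=0$ and let $\zeta_i$ be the point of $[-K,K]$ nearest to $\zeta_{i-1}+\xi_i$. Let $\eta_i=\zeta_{i-1}+\xi_i-\zeta_i$ be the overshoot, and set $R=\sum_i|\eta_i|$. Summation by parts gives
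\[
\sum_i w_i\xi_i=\sum_i w_i\eta_i+\sum_i(w_i-w_{i+1})\zeta_i,
\]
which proves the inequality. Since $\zeta_i\eta_i=K|\eta_i|$,
\[
(\zeta_{i-1}+\xi_i)^2=(\zeta_i+\eta_i)^2\ge\zeta_i^2+2K|\eta_i|.
\]
Taking expectations yields $2K\,\E|\eta_i|\le2+\E\zeta_{i-1}^2-\E\zeta_i^2$. Now sum over $i$.
\end{proof}

Let $Z_i=(W_{t_i}-W_{t_{i-1}})/\sqrt\Delta$ and $K\ge1$. From now on, $R$ is the sum of the variables that Lemma~\ref{lem:walk} provides for $(Z_i)$ and for $(Z_i^2-1)$, so $\E R\le2n/K$. We work on the event
\[
\Omega_n:=\Big\{\sum_iZ_i^2\le2n,\ \|W\|\le n^{1/4}\Big\},
\]
whose probability tends to one. For a trajectory $x$ and a path $r$, define residuals $e_i$ and their size $\varepsilon=\varepsilon(x,r)>0$ by
\[
e_i:=\frac{x_i-x_{i-1}}{\sqrt\Delta}-\gamma^r(t_{i-1})Z_i,\qquad
\varepsilon^2:=\frac1n\Big(1+\max_{0\le i\le n}x_i^2+\sum_{i=1}^ne_i^2\Big).
\]

\begin{lemma}\label{lem:compare}
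On $\Omega_n$, simultaneously for all $\theta\in\Theta$, $s,r\in S_f$ and $x$,
\[
|M_n(\theta\mid s;x)-M_\infty(\theta\mid s,r)|\le C\Big(\varepsilon+\varepsilon^2+\frac{R+K\{1+N(s)+N(r)\}}n\Big).
\]
\end{lemma}

\begin{proof}
Put $g^s(t)=g_{s(t)}(t,\theta)$ and $w=(\gamma^r/g^s)^2$. By Assumption~\ref{ass}(ii), $w$ and $\log g^s$ are bounded by $C$ and are $C$-Lipschitz between switches. Their total variations are therefore at most $CD$, where $D=1+N(s)+N(r)$.

In the $i$th term of \eqref{eq:pathwise}, $m_{t_i|t_{i-1}}(y)=y+O(\Delta(1+|y|))$ and $v_{t_i|t_{i-1}}=\Delta\,g^s(t_{i-1})^2(1+O(\Delta))$. By \eqref{eq:bridge} and \eqref{eq:gap}, the same two expansions hold for $k_{t_i|t_{i-1}}(y)$ and $\sigma^2_{t_i|t_{i-1}}$. Hence
\[
\frac{x_i-k_{t_i|t_{i-1}}(x_{i-1})}{\sqrt\Delta}=\gamma^r(t_{i-1})Z_i+e_i',\qquad \frac1n\sum_i(e_i')^2\le C\varepsilon^2.
\]
Substitute this in \eqref{eq:pathwise} and bound the cross term by the Cauchy--Schwarz inequality. Since $\sum_iZ_i^2\le2n$ and $\Delta\le L\varepsilon^2$,
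\[
M_n(\theta\mid s;x)=-\frac1{2n}\sum_i\big\{2\log g^s(t_{i-1})+w(t_{i-1})Z_i^2\big\}+O(\varepsilon+\varepsilon^2).
\]
By Lemma~\ref{lem:walk}, replacing each $Z_i^2$ by $1$ costs at most $C(R+KD)/n$. What remains is a Riemann sum for $M_\infty(\theta\mid s,r)$. Its integrand has total variation at most $CD$, so its error is at most $CD/n$.
\end{proof}

The last lemma is deterministic and performs the integration over paths.

\begin{lemma}\label{lem:laplace}
Let $h_1,h_2:[t_0,l]\to\mathbb R$, and let $V<\infty$ be the sum of their supremum norms and total variations. Put
\[
H(s)=\frac1L\int_{t_0}^lh_{s(t)}(t)\,dt,\qquad H^*=\frac1L\int_{t_0}^l\max_jh_j(t)\,dt.
\]
Then $\sup_sH(s)=H^*$. Suppose that $F(s)$ depends only on $s(t_0),\dots,s(t_{n-1})$ and that
\begin{equation}\label{eq:hyp}
|F(s)-H(s)|\le\beta+\frac{N(s)\log n}{2n}\qquad\text{for all }s\in S_f.
\end{equation}
Then
\[
\Big|\frac1n\log\int e^{nF}\,d\Pi_Q-H^*\Big|\le\beta+\frac{C(V+\log n)}{\sqrt n}.
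\]
\end{lemma}

\begin{proof}
\emph{Upper bound.} Clearly $H\le H^*$. Under $\Pi_Q$, the number of switches is stochastically dominated by a Poisson variable of mean $\bar qL$. Thus
\[
\int e^{nF}\,d\Pi_Q\le e^{n(H^*+\beta)}\int n^{N/2}\,d\Pi_Q\le e^{n(H^*+\beta)+\bar qL\sqrt n}.
\]

\emph{Lower bound.} Let $b=\lceil\sqrt n\,\rceil$, and group the grid cells into at most $b$ consecutive blocks of at most $b$ cells each. Define a path $s^*$, constant on blocks, as follows. On the first block it takes a state of initial probability at least $1/2$. On each other block it takes a state maximizing $h_j$ at the left endpoint of the block.

The loss $\max_jh_j(t)-h_{s^*(t)}(t)$ is at most $\|h_1\|+\|h_2\|$ on the first block. On any other block it is at most the sum of the variations of $h_1,h_2$ over that block. Hence
\[
H(s^*)\ge H^*-bV/n,\qquad N(s^*)\le b.
\]
Letting $n\to\infty$ shows that $\sup_sH(s)=H^*$.

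Over one cell, the chain keeps its state with probability at least $e^{-\bar q\Delta}$, and changes it with probability at least $\underline q\Delta e^{-\bar q\Delta}$. Once $\underline q\Delta\le1$, it therefore agrees with $s^*$ at $t_0,\dots,t_{n-1}$ with probability at least $\frac12e^{-\bar qL}(\underline q\Delta)^b\ge e^{-Cb\log n}$. Keeping only these paths and using \eqref{eq:hyp} at $s^*$,
\[
\frac1n\log\int e^{nF}\,d\Pi_Q\ge F(s^*)-\frac{Cb\log n}n\ge H^*-\beta-\frac{C(V+\log n)}{\sqrt n}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
In each case we bound $\varepsilon$, deduce \eqref{eq:hyp} from Lemma~\ref{lem:compare}, and apply Lemma~\ref{lem:laplace}.

\medskip\noindent\emph{(i) Observed contrast.} Take $x=X=X^\rho$ and $r=S$. Then $\varepsilon$ depends on neither $s$ nor $\theta$. Since $\rho$ and $S$ agree at $t_0,\dots,t_{n-1}$,
\begin{equation}\label{eq:resid}
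\sqrt\Delta\,e_i=\int_{t_{i-1}}^{t_i}\mu_{\rho(t)}(t,X^\rho_t)\,dt+\int_{t_{i-1}}^{t_i}\big(\gamma^\rho(t)-\gamma^\rho(t_{i-1})\big)\,dW_t.
\end{equation}
Given $S$, the process $W$ is still a Brownian motion. The Doob and Gronwall inequalities give $\E\|X^\rho\|^2\le C$. The function $\gamma^\rho$ is bounded and has total variation at most $C(1+N(S))$, so its squared oscillations over the cells sum to at most $C(1+N(S))$. The It\^o isometry in \eqref{eq:resid} then gives $\E\sum_ie_i^2\le C$. Thus $\varepsilon=O_p(n^{-1/2})$.

Choose $K=c\log n$, with $c>0$ so small that the coefficient of $N(s)$ in Lemma~\ref{lem:compare} is at most $(\log n)/(2n)$. On $\Omega_n$ and for every $\theta$, condition \eqref{eq:hyp} holds for $F(s)=M_n(\theta\mid s;X)$ and $h_j(t)=-\frac12\Psi_{j,S_t}(t,\theta)$, with
\[
\beta=C\Big(\varepsilon+\varepsilon^2+\frac{R+K(1+N(S))}n\Big)=O_p(1/\log n),\qquad V\le C(1+N(S)).
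\]
Neither bound involves $\theta$, so Lemma~\ref{lem:laplace} proves (i).

\medskip\noindent\emph{(ii) Matched contrast.} Take $r=s$, $\rho=s^{\Delta_n}$ and $x=X^\rho$. Now $\varepsilon$ depends on $s$, so we bound it pathwise. There are finitely many such $\rho$, so null sets cause no difficulty. The function $\gamma^\rho$ is $C$-Lipschitz inside each cell, and integration by parts gives
\[
\Big|\int_{t_{i-1}}^t\big(\gamma^\rho(u)-\gamma^\rho(t_{i-1})\big)\,dW_u\Big|\le C\Delta\|W\|,\qquad t\in[t_{i-1},t_i].
\]
Put $A=\max_{p\le n}\big|\sum_{i\le p}\gamma^s(t_{i-1})Z_i\big|$. Gronwall's inequality in \eqref{eq:sde}, and then \eqref{eq:resid}, give
\[
\|X^\rho\|\le C\big(1+\|W\|+\sqrt\Delta\,A\big),\qquad |e_i|\le C\sqrt\Delta\,\big(1+\|W\|+\|X^\rho\|\big).
\]
Hence $\varepsilon\le C(n^{-1/4}+A/n)$ on $\Omega_n$. On this event $A\le C\sum_i|Z_i|\le Cn$, so $\varepsilon^2\le C\varepsilon$. Lemma~\ref{lem:walk}, with weights $\gamma^s(t_{i-1})\mathbf 1_{\{i\le p\}}$, gives $A\le C\{R+K(1+N(s))\}$. Lemma~\ref{lem:compare} therefore becomes
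\[
|M_n(\theta\mid s;X^{s^{\Delta_n}})-M_\infty(\theta\mid s,s)|\le C\Big(n^{-1/4}+\frac{R+K}n+\frac{KN(s)}n\Big).
\]
With $K=c\log n$ and $c$ small, this is \eqref{eq:hyp} for $h_j=-\frac12\Psi_{j,j}(\cdot,\theta)$. Here $\beta=O_p(1/\log n)$ does not depend on $\theta$, and $V\le C$. Lemma~\ref{lem:laplace} proves (ii).
\end{proof}

\subsection{Identification proofs}\label{app:ident}

Both proofs use the following consequence of $y-\log y\ge1$:
\begin{equation}\label{eq:kl}
\Psi_{j,k}(t,\theta)\ge1+\log\gamma_k^2(t),\quad\text{with equality if and only if }g_j(t,\theta)=\gamma_k(t).
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:false}]
By Theorem~\ref{thm:main}(i), \eqref{eq:printed} holds exactly when $M^S_\infty=M_\infty$ almost surely. If $\gamma_1=\gamma_2$, then $\Psi_{j,k}=\Psi_{j,j}$ and the limits agree. In general, \eqref{eq:limS}, \eqref{eq:lim} and \eqref{eq:kl} give
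\[
M_\infty(\theta_0)-M^S_\infty(\theta_0)=\frac1L\int_{t_0}^l\log\frac{\gamma_{S_t}(t)}{\min_j\gamma_j(t)}\,dt\ge0.
\]
The $\gamma_j$ are continuous, and $\Prob(S_t=j)>0$ for both $j$ and all $t>t_0$. The right side thus has positive expectation unless $\gamma_1=\gamma_2$ on $[t_0,l]$.

For the example, use \eqref{eq:power} with any admissible drifts and positive switching rates, and take
\begin{gather*}
t_0=0,\quad \tau_1=\tau_2=1,\quad l=4,\quad T_1=5,\quad T_2=7,\\
\Theta_1=\Theta_2=[5,9]\times[\tfrac12,2],\quad \theta_{0,1}=(8,1),\quad \theta_{0,2}=(6,1).
\end{gather*}
The point $\theta_0$ is interior. Each $g_j$ is continuous on $[0,T_j]\times\Theta$, and positive and Lipschitz in both arguments on $[0,T_j-\frac12]\times\Theta$. So the regularity conditions of MPRS hold with gap $\delta=\frac12$.

It remains to check that $M_\infty$ has a unique maximizer. On $[1,4]$ we have $\gamma_1(t)=10-2t$ and $\gamma_2(t)=7-t$. Thus $\gamma_2<\gamma_1$ on $(1,3)$ and $\gamma_1<\gamma_2$ on $(3,4)$. By \eqref{eq:kl}, $\theta$ maximizes $M_\infty$ exactly when $\min_j\Psi_{j,j}(t,\theta)=1+\log\min_j\gamma_j^2(t)$ for almost every $t$. This forces $g_2(\cdot,\theta)=\gamma_2$ on $(1,3)$ and $g_1(\cdot,\theta)=\gamma_1$ on $(3,4)$, hence $\theta=\theta_0$. All of Assumption~6 holds, yet $\gamma_1\ne\gamma_2$, so \eqref{eq:printed} fails.
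\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
By \eqref{eq:limS} and \eqref{eq:kl}, the maximizers of the continuous function $M^S_\infty$ form the set $\Theta^S$, which contains $\theta_0$. Fix $\eta>0$. By compactness,
\[
G:=\inf\{M^S_\infty(\theta_0)-M^S_\infty(\theta):\operatorname{dist}(\theta,\Theta^S)\ge\eta\}>0\quad\text{almost surely}.
\]
If $\operatorname{dist}(\hat\theta_n,\Theta^S)\ge\eta$, then $G\le2\sup_\theta|M_n(\theta)-M^S_\infty(\theta)|$. By Theorem~\ref{thm:main}(i), the probability of this tends to zero.

Now assume \eqref{eq:power} and let $\theta\in\Theta^S$. Let $I$ be an open interval on which $S=j$ and which contains neither $\tau_1$ nor $\tau_2$. On $I$, the product of the analytic functions $g_1(\cdot,\theta)-\gamma_j$ and $g_2(\cdot,\theta)-\gamma_j$ vanishes. Hence $g_k(\cdot,\theta)=\gamma_j$ on $I$ for some $k$. The logarithmic derivative of $g_k(\cdot,\theta)$ is $0$ before $\tau_k$ and $-\theta_k^+/(T_k-t)$ after it.

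If $I$ lies after $\tau_j$, comparing logarithmic derivatives gives $T_k=T_j$. So $k=j$, and then $\theta_j=\theta_{0,j}$. If $I$ lies before $\tau_j$, then $g_k(\cdot,\theta)$ is constant on $I$, so $\theta_k^-=\theta^-_{0,j}$. These conclusions hold for every $\theta\in\Theta^S$, which proves (i) and (ii).
\end{proof}

\end{document}
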